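# How Many Statistics Does a Projection Particle Filter Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound for the projection particle filter contains a term ε, the distance from the true filter to the chosen exponential family, which no number of particles can remove. We determine how large the family must be to make this term small. Let $L=\log(1/\epsilon)$. We give an explicit smooth model with an $n$-dimensional state in which every exponential family that comes within ε of the filter at the second measurement, as tested by bounded functions, has at least $(cL^2/n)^n$ statistics. This holds for large $L$ and $n\le cL/\log L$. It is sharp up to the constant $c$ among signals with additive Gaussian noise and sub-Gaussian drift. For the same signals, a Galerkin expansion of the predicted density needs only $(CL/n)^n$ coefficients. In a second example, with large $L$ and $n>2L^2$, approximating the predicted density within ε in relative entropy takes $(n/L^2)^{\Theta(L^2)}$ statistics, although the exact density has $n-1$ parameters.

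## 1 Introduction

A nonlinear filter computes the conditional density of a hidden state given noisy measurements. As a rule this density has no finite description [2][3], and it must be replaced by a member of a finite dimensional family. Projection filters use exponential families [4], linear (Galerkin) spaces [5], or mixtures [6].

The projection particle filter of Azimi-Sadjadi and Krishnaprasad [1] fits an exponential density with $p$ statistics to $N$ particles by maximum likelihood. Their Assumption (A3) requires the true filter to stay within ε of the family. Their Theorem 4 then bounds the error added at each step by a combination of ε, $N^{-1/2}$, and the square of the integration step. The last two terms decrease with computation. The first decreases only if the family is changed, and [1] does not say how small it can be made.

Earlier work leaves this question open. The nonexistence theorems [2][3] concern exact filters and give no rates. The estimates for Gaussian filters in [7] are again expressed through the distance of the true filter from the family. In [8] it is shown that adding statistics reduces the local projection error, and in [6] exponential and mixture filters are compared numerically. Outside filtering, Barron and Sheu [9] give approximation rates for polynomial, spline and trigonometric statistics. Rauh [10] studies the smallest exponential families that approximate all distributions on a finite set. We know of no earlier quantitative lower bound for a filtering model that covers every choice of statistics.

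We prove two such bounds, each with a matching upper bound. Put $L=\log(1/\epsilon)$. For a fixed state dimension $n$ and the signals of Section 2, Theorems 1 and 2 show that the worst case number of statistics has order $L^{2n}$. This is the square of the order $L^n$ that suffices for a Galerkin space. For $n=1$, the worst case occurs for an Ornstein–Uhlenbeck signal and a smooth increasing sensor. Theorem 3 shows that in relative entropy, the loss underlying maximum likelihood, no number of statistics polynomial in $n$ and $1/\epsilon$ is enough in general.

The lower bounds allow arbitrary measurable statistics, tailored to the model, and unbounded parameters. The main difficulty is that (A3) gives only weak closeness, whereas the dimension of an exponential family constrains the logarithm of the density. Lemma 2 connects the two.

Section 2 states the problem. Section 3 gives the upper bounds, and Section 4 proves the main lower bound. Section 5 treats high dimensional measurements with an unknown sign.

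## 2 Nonlinear Filtering, Problem Setup

Consider the system
$$X_{k+1}=f_k(X_k)+w_k,\qquad Y_k=h(X_k)+v_k, \tag{1}$$
with $X_k\in\mathbb R^n$, $Y_k\in\mathbb R^d$, and Borel functions $f_k,h$. The noises are standard Gaussian, independent of each other and of $X_0$. Measurements start at $k=1$. The predicted density $\pi_{k^-}$ is the density of $X_k$ given $Y_1,\dots,Y_{k-1}$, and the filter $\pi_k$ is its density given $Y_1,\dots,Y_k$.

**B 1** [Sub-Gaussian drift] *There is $K\ge1$ such that $E\exp(|f_k(X_k)|^2/K^2)\le e^n$ for all $k$.*

Both examples use the stationary diffusion
$$d\mathbf x_t=-\frac{\log2}{\tau}\,\mathbf x_t\,dt+\sqrt{\frac{8\log 2}{3\tau}}\,d\mathbf w_t,\qquad \mathbf x_0\sim\mathcal N(0,\tfrac43I). \tag{2}$$
Its samples $X_k=\mathbf x_{k\tau}$ satisfy (1) with $f_k(z)=z/2$, and (B1) holds with $K=1$. By reversibility, the law of $X_1$ given $X_2$ is $\mathcal N(X_2/2,I)$.

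**Definition 1** *An exponential family $\mathcal S$ with $p$ statistics consists of all probability densities $\exp(\theta^T\mathbf c(z)-\Upsilon(\theta))$, where $\mathbf c:\mathbb R^n\to\mathbb R^p$ is a fixed Borel map. An $\mathcal S$-valued approximation $q$ is a member of $\mathcal S$ whose parameter is an arbitrary random vector.*

The parameter may depend on the measurements and on particles. A positive base density is covered by counting its logarithm as one more statistic. For $\pi=\pi_{k^-}$ or $\pi_k$, define
$$e_w=\sup_{|u|\le1}E\Big|\int u\,(\pi-q)\Big|,\qquad e_1=E\int|\pi-q|,\qquad e_{KL}=E\int\pi\log\frac\pi q ,$$
where $u$ ranges over deterministic Borel functions. Then $e_w\le e_1\le\sqrt{2e_{KL}}$.

Assumption (A3) is used in [1] with one parameter $\theta^*$ for all test functions. In that form it implies $e_w\le\epsilon$, up to the fixed normalization of the test class. A lower bound on $e_w$ therefore applies both to the ε of [1] and to the output of the algorithm, for every number of particles and every step size.

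We write $\varphi$ for the standard Gaussian density, $\Phi$ for the scalar Gaussian distribution function, and $B_R$ for the centered ball of radius $R$. The constants $c,C$ are positive, may change from line to line, and are absolute unless stated otherwise.

## 3 Approximation by Exponential Families of Densities

The estimates in this section use standard ideas. Truncating a Gaussian mixture and expanding it in polynomials is familiar from [11]. We need a version for its logarithm.

**Lemma 1** *Let $R,R'\ge1$ and let $J\ge2$ be an integer. There is a space $V$ of functions on $B_{R'}$, containing the quadratic polynomials, with*
$$\dim V\le(9RR')^n\binom{n+J}{n},$$
*such that for every nonzero finite measure $\Gamma$ on $B_R$, some $F\in V$ satisfies $|F-\log(\Gamma*\varphi)|\le2^{1-J}$ on $B_{R'}$.*

**Proof:** By comparison of volumes, $B_{R'}$ can be partitioned into at most $(1+8RR')^n$ cells, each within $1/(4R)$ of a center. Let $V$ consist of the functions that are polynomials of degree at most $J$ on each cell.

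Write $\Gamma*\varphi=\varphi e^\Lambda$. For a center $z_0$ and a unit vector $e$,
$$\Lambda(z_0+te)-\Lambda(z_0)=\log\int \exp(t\,e\cdot\zeta)\,\tilde\Gamma(d\zeta),$$
where $\tilde\Gamma$ is a probability measure on $B_R$. For complex $|t|\le1/(2R)$ the integral is within $\exp(1/2)-1<0.65$ of $1$. Its logarithm is thus analytic and bounded by $2$. By Cauchy's estimate, the Taylor remainder of order $J$ is at most $2^{1-J}$ for $|t|\le1/(4R)$. Take $F$ to be $\log\varphi$ plus the Taylor polynomial of $\Lambda$ on each cell. ◇

**Theorem 1** *For System (1) assume (B1), and let $L\ge n$. The following hold with $C$ depending only on $K$.*

*(a) There is one exponential family with $p\le(CL^2/n)^n+d+1$ in which every $\pi_{k^-}$ and every $\pi_k$, $k\ge1$, has an approximation with $e_1\le e^{-L}$.*

*(b) There is one linear space of dimension at most $(CL/n)^n$ whose expected $L^1$ distance from every $\pi_{k^-}$ is at most $e^{-L}$.*

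**Proof:** Put $\delta=e^{-L-4}$, $R=K\sqrt{n+L+4}$ and $R'=3R$. The density $\pi_{k^-}$ is the convolution of $\varphi$ with the conditional law of $f_{k-1}(X_{k-1})$. Move the mass of this law outside $B_R$ to the origin, and call the new convolution $\pi'$. By (B1), $E\|\pi_{k^-}-\pi'\|_1\le2\delta$. Since $E\exp(|w_k|^2/4)\le e^n$, the mass of $\pi'$ outside $B_{R'}$ is at most $\delta$.

Lemma 1 with $J=O(L)$ gives $F$ within $\delta$ of $\log\pi'$ on $B_{R'}$. The function equal to $e^F$ on $B_{R'}$ and to $\delta\varphi$ elsewhere is within $4\delta$ of $\pi'$ in $L^1$. Its normalization $q$ is within $8\delta$, so $E\|\pi_{k^-}-q\|_1\le10\delta$. This uses $\dim V+2\le(CL^2/n)^n$ statistics.

Adding $|h|^2$ and the components of $h$ closes the family under Bayes' rule. With $\Psi_y=\varphi(y-h)$, the two updated densities differ in $L^1$ by at most
$$2\int\Psi_y|\pi_{k^-}-q|\Big/\int\Psi_y\pi_{k^-}.$$
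The denominator is the conditional density of $Y_k$. Averaging over $Y_k$ gives an error of at most $20\delta<e^{-L}$, which proves (a).

For (b), $\pi'/\varphi$ is an average of functions $\exp(z\cdot\zeta-|\zeta|^2/2)$ with $|\zeta|\le R$. The part of its Hermite expansion above degree $J$ has $L^2(\varphi)$ norm at most $(\sum_{j>J}R^{2j}/j!)^{1/2}$. For $J=\lceil2eR^2\rceil$ this is at most $2^{-J/2}\le\delta$. Take the space of polynomials of degree at most $J$ multiplied by $\varphi$. ◇

In large dimension the weak error obeys a different bound. Its proof is the weak regularity argument of [12][13], applied to relative entropy.

**Fact 1** *Under (B1), for each model, $k$ and ε, some family with $p\le1+K^2n/\epsilon^2$ contains an approximation of $\pi_{k^-}$ with $e_w\le\epsilon$.*

**Proof:** Start from $q=\varphi$. By convexity and (B1), $e_{KL}\le K^2n/2$. While $e_w>\epsilon$, choose $u$ with $E|\int u(\pi-q)|>\epsilon$ and add it to the statistics. Multiply $q$ by $e^{\epsilon\sigma u}$, where $\sigma$ is the sign of $\int u(\pi-q)$, and normalize. By Hoeffding's lemma, $e_{KL}$ drops by at least $\epsilon^2/2$. This can happen at most $K^2n/\epsilon^2$ times. ◇

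## 4 A Lower Bound for Projection Particle Filtering

We first show that if two random members of one exponential family are weakly close, then their logarithms are close on a large deterministic set. The normalization of the statistics is a regularized form of those of Forster [14] and of Kent and Tyler [15].

**Lemma 2** *Let $\mu$ be a probability measure, $\mathbf c$ a vector of $r$ real Borel functions, $\theta$ a random vector, and $D=\theta^T\mathbf c$. Let $g\ge\beta>0$ be a random function such that $g$ and $ge^D$ are $\mu$-integrable. Suppose that, for some $\delta>0$,*
$$E\Big|\int u\,g\,(e^D-1)\,d\mu\Big|\le\delta$$
*for every deterministic $|u|\le1$. Then for each $\eta\in(0,1)$ there is a deterministic set $A$ with $\mu(A^c)\le3\eta$ and*
$$E\min\Big(1,\sup_A|D|\Big)\le\frac{5r^2\delta}{\beta\eta}.$$

**Proof:** Choose $A_0$ with $\mu(A_0^c)\le\eta$ on which $\mathbf c$ is bounded. All integrals below are over $A_0$. Put $\lambda=r/\eta$ and let $\kappa>0$. The function
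$$\log\det M-\lambda\int\log(1+\mathbf c^TM\mathbf c)\,d\mu-\kappa\operatorname{tr}M$$
tends to $-\infty$ at the boundary of the positive definite cone and at infinity. At a maximizer, with $S=(1+\mathbf c^TM\mathbf c)^{1/2}$,
$$M^{-1}=\lambda\int\frac{\mathbf c\mathbf c^T}{S^2}\,d\mu+\kappa I. \tag{3}$$
Multiplying by $M$ and taking the trace gives $\int\mathbf c^TM\mathbf c\,S^{-2}d\mu\le\eta$. Hence $A=A_0\cap\{\mathbf c^TM\mathbf c\le1\}$ satisfies $\mu(A^c)\le3\eta$.

Let $\rho^2=\theta^TM^{-1}\theta$. Then $|D|\le\rho$ on $A$ and $|D|\le\rho S$ on $A_0$. The components of $M^{1/2}\mathbf c/S$ are deterministic and bounded by $1$, so
$$Z=\Big|\int\frac{M^{1/2}\mathbf c}{S}\,g\,(e^D-1)\,d\mu\Big|$$
satisfies $EZ\le r\delta$. Take the inner product of this vector integral with $M^{-1/2}\theta$, and use $D(e^D-1)\ge\frac12\min(D^2,|D|)$. For $\rho>0$ we get
$$\rho Z\ge\frac\beta2\int\frac{\min(D^2,|D|)}S\,d\mu\ge\frac\beta2\min(1,\rho^{-1})\int\frac{D^2}{S^2}\,d\mu .$$
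By (3), the last integral equals $(\rho^2-\kappa|\theta|^2)/\lambda$. Separating the cases $\rho^2>2\kappa|\theta|^2$ and $\rho^2\le2\kappa|\theta|^2$ gives
$$\min(1,\rho)\le4\lambda Z/\beta+\min(1,\sqrt{2\kappa}\,|\theta|).$$
The first term has expectation at most $4r^2\delta/(\beta\eta)$ for every $\kappa$. The expectation of the second tends to zero with $\kappa$, so a small $\kappa$ completes the proof. ◇

We now define the example. Take $d=n$, write $z=(z_1,z')\in\mathbb R\times\mathbb R^{n-1}$, and let
$$h(z)=\begin{cases}(2z_1,\ z'),&z_1>1,\\ (z_1/2,\ -z'),&z_1<-1.\end{cases} \tag{4}$$
On the slab $|z_1|\le1$, $h$ is any Borel function whose first component is bounded by $2$ in absolute value. In particular $h$ may be $C^\infty$, and for $n=1$ it may also be strictly increasing.

**Theorem 2** *There are absolute constants $c,L_0>0$ with the following property. Consider the signal (2) and the sensor (4), with $L\ge L_0$ and $1\le n\le cL/\log L$. If $\pi_{2^-}$ or $\pi_2$ has an approximation with $e_w\le e^{-L}$ in an exponential family with $p$ statistics, then*
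$$p\ge(cL^2/n)^n .$$

**Proof:** Put $T=L/C_*$, where the absolute constant $C_*\ge1$ is fixed in Step 3. By the choice of $c$ and $L_0$, we may assume that $T$ is large and $n\log T\le T$. We may also assume $p\le T^{2n}$, since otherwise there is nothing to prove.

*Step 1. The conditional density.* Use the coordinates $X_2=2(s,x)$ and $Y_1=(y_1,y')$, with $s,y_1$ scalar. Given $(s,x)$, the state $X_1$ has law $\mathcal N((s,x),I)$.

Suppose first that the two formulas in (4) extend up to $z_1=0$. Completing the square shows that the density of $Y_1$ given $(s,x)$ is $\ell=\ell_+\Phi(\alpha_+)+\ell_-\Phi(\alpha_-)$, where
$$\ell_+=\mathcal N(y_1;2s,5)\,\mathcal N(y';x,2I),\qquad \alpha_+=\frac{s+2y_1}{\sqrt5},$$
$$\ell_-=\mathcal N(y_1;\tfrac s2,\tfrac54)\,\mathcal N(y';-x,2I),\qquad\alpha_-=-\frac{2s+y_1}{\sqrt5}.$$
The terms in $sy_1$ cancel in the ratio:
$$\log(\ell_+/\ell_-)=b+x\cdot y'-a,\qquad a=\tfrac3{10}s^2,\quad b=\tfrac3{10}y_1^2-\log2 .$$

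Let $Q=[0,\sqrt{T/n}]^{n-1}$, and restrict attention to
$$U=\{s<0,\ 89T\le a\le113T,\ x\in Q\},\qquad W=\{y_1>0,\ 100T\le b\le101T,\ y'\in Q\}.$$
There $0\le x\cdot y'\le T$, $17.2\le|s|/\sqrt T\le19.5$, and $18.2\le y_1/\sqrt T\le18.5$. Hence $\alpha_\pm\ge7\sqrt T$.

For any admissible $h$, the slab contributes at most
$$(2\pi)^{-(n-1)/2}\exp\big(-\tfrac12(s^2+y_1^2)+|s|+2y_1\big)$$
to $\ell$. On the other hand,
$$\ell_-\ge\tfrac13(4\pi)^{-(n-1)/2}\exp\big(-\tfrac12(s^2+y_1^2)+\tfrac12\alpha_-^2-T\big).$$
The ratio of these bounds is at most $e^{-22T}$. Thus, for every admissible $h$, we have $|\log\ell-\log(\ell_++\ell_-)|\le e^{-20T}$ on $U\times W$.

Let $\pi$ be the density to be approximated, in the coordinates $(s,x)$. If $\pi=\pi_2$, we also restrict $Y_2$ to $[0,1]^n$. Its likelihood is Gaussian on $U$, because $h$ is linear there. In both cases, for these data,
$$|\log\pi-f-B|\le e^{-20T}\ \text{ on }U,\qquad f(a,x)=\log\big(1+e^{\,b+x\cdot y'-a}\big). \tag{5}$$
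Here $B$ is a fixed quadratic function plus an affine function depending on the data. It therefore lies in a fixed space $V_0$ of dimension at most $n+2$.

*Step 2. A change of measure.* Let $\mu$ be uniform on $U$ in the coordinates $(a,x)$. Let $\nu$ be uniform on $W$ in the coordinates $(b,y')$, times the uniform law on $[0,1]^n$ if $\pi=\pi_2$. In the original coordinates both have Lebesgue density at most $1$.

All points under consideration have squared norm $O(T)$, and $n\le T$. The joint density of $(s,x)$ and the data is therefore at least $\beta=e^{-C_1T}$ there, with $C_1$ absolute. The marginal density of the data is at most $1$. It follows that the law of the data dominates $\beta\nu$, and that $\pi\ge\beta\mu$ as measures for these data.

Let $P'$ give the data the law $\nu$, keeping all conditional laws given the data unchanged. Then $P'\le P/\beta$, so the weak error under $P'$ is at most $e^{-L}/\beta$.

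*Step 3. From the weak error to the logarithm.* Put $C_2=C_1+71$ and $C_*=C_1+C_2$. As a function of $X_2$, the joint density of $(X_2,Y_1)$ is $\Gamma_y*\varphi$, with
$$\Gamma_y(d\zeta)=\varphi(y-h(2\zeta))\,P(X_1/2\in d\zeta).$$
Restricting $\Gamma_y$ to $B_R$ changes this density by at most $e^{n-R^2}$, while the density is at least $2^{-n}\beta$ on our region. Apply Lemma 1 with $R,R'=O(\sqrt T)$ and $J=O(T)$. It gives a fixed space, of dimension at most $(CT)^{2n}\le e^{4T}$, and a random member $F$ of it with
$$|F-\log\pi|\le e^{-C_2T}\quad\text{on }U.$$
The normalizing constant and the likelihood of $Y_2$ are absorbed because the space contains the quadratic polynomials.

Now apply Lemma 2 under $P'$, with $D=\log q-F$ and with $g$ the $\mu$-density of the measure $e^F\,ds\,dx$ on $U$. We have $g\ge\beta/2$ and $r\le e^{5T}$, and we may take
$$\delta=e^{-L}/\beta+2e^{-C_2T}=3e^{-C_2T}.$$
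For $\eta=e^{-30T}$, the bound in the lemma is at most $30e^{-31T}\le\eta/8$. Thus there is a deterministic set $A$, with $\mu(A^c)\le3\eta$, such that $|\log q-\log\pi|\le2\eta$ on $A$ with $P'$-probability at least $7/8$.

Let $\mathcal E$ be the space of functions in $L^2(\mu)$ of the form $1_AG$, with $G$ in the span of $V_0$ and the $p$ statistics. Then $\dim\mathcal E\le p+n+2$. Since $0\le f\le14T$, (5) shows that with $P'$-probability at least $7/8$,
$$\operatorname{dist}_{L^2(\mu)}(f,\mathcal E)\le2\eta+e^{-20T}+14T\sqrt{3\eta}\le e^{-14T}. \tag{6}$$

*Step 4. Extracting plane waves.* Let $\Delta G(a)=T^2[G(a+1/T)-2G(a)+G(a-1/T)]$, and let $\chi=\Delta\log(1+e^{a})$. This is the convolution of the logistic density with the triangular density on $[-1/T,1/T]$. Hence $\chi$ is even, $0\le\chi(a)\le e^{1-|a|}$, and
$$\hat\chi(t)=\frac{\pi t}{\sinh\pi t}\left(\frac{\sin(t/2T)}{t/2T}\right)^2\ge e^{-2\pi T},\qquad T\le t\le2T .$$
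Let $\mu'$ be uniform on $[T,2T]\times Q$, and define
$$(\mathcal TG)(t,x)=\frac1{\hat\chi(t)}\int_{90T}^{112T}\Delta G(a,x)\,e^{ita}\,da .$$
By the Cauchy–Schwarz inequality, $\mathcal T:L^2(\mu)\to L^2(\mu')$ has norm at most $96T^3e^{2\pi T}\le e^{7T}$.

We have $\Delta f=\chi(a-b-x\cdot y')$, and $b+x\cdot y'\in[100T,102T]$. Extending the integral to the whole line therefore gives
$$|\mathcal Tf-\psi|\le6e^{(2\pi-10)T},\qquad\psi(t,x)=e^{it(b+x\cdot y')}.$$
By (6), the unit vector $\psi$ is within $1/2$ of the complex span of $\mathcal T\mathcal E$ with probability at least $7/8$. If $\Pi$ is the orthogonal projection onto this span, then
$$E'\|\Pi\psi\|^2\ge\tfrac78\cdot\tfrac34>\tfrac12 . \tag{7}$$

*Step 5. Counting dimensions.* The injective map $(t,x)\mapsto(t,tx)$ sends $\mu'$ to a measure with density at most $1/(T^n|Q|)$. Under $P'$, the vector $(b,y')$ has density at most $1/(T|Q|)$. By Plancherel's theorem, every unit vector $G\in L^2(\mu')$ satisfies
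$$E'|\langle\psi,G\rangle|^2\le\frac{(2\pi)^n}{T^{n+1}|Q|^2}=\frac1n\Big(\frac{2\pi n}{T^2}\Big)^n .$$
Sum this over an orthonormal basis of the range of $\Pi$ and use (7):
$$p+n+2\ge\frac n2\Big(\frac{T^2}{2\pi n}\Big)^n .$$
Since $T^2/n\ge T$ is large, $p\ge(T^2/20n)^n$. ◇

Some consequences are worth recording.

- For fixed $n$ and large $p$, Theorems 1 and 2 show that the best error in this example is $\exp(-\Theta(p^{1/(2n)}))$, in both $e_w$ and $e_1$. A Galerkin space of dimension $p$ approximates the predicted density within $\exp(-\Omega(p^{1/n}))$.
- At $n=\lfloor cL/\log L\rfloor$, the lower bound is a fixed power of $1/\epsilon$. This range of $n$ has the right order: for $n=\lceil3L/\log L\rceil$ and large $L$, the bound would contradict Fact 1.
- Filter stability does not remove the obstruction. If the signal is redrawn from its stationary law after every second measurement, the filter forgets its past completely, and the bound holds at every even time.

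## 5 Application to Measurements with an Unknown Sign

The navigation study in [1] assumes that the discrete ambiguity in the measurements has been resolved. We show that in high dimension a single unresolved sign can be expensive. Take the signal (2) with $n=m+1$ and
$$h(z)=\operatorname{sign}(z_1)\,z'/\sqrt m . \tag{8}$$
Put $\lambda=3+1/(m+1)$ and write $X_2=2(s,x/\sqrt\lambda)$. Conditioning on the sign in (8) gives
$$\pi_{2^-}(s,x)=\gamma(s,x)\exp\big(f_s(\xi\cdot x)-|\xi|^2/2\big),\qquad f_s(z)=\log\big(\Phi(s)e^z+\Phi(-s)e^{-z}\big). \tag{9}$$
Here $\gamma$ is the density of $\mathcal N(0,\frac13)\otimes\mathcal N(0,I_m)$, and $\xi=\sqrt m\,Y_1/((m+1)\sqrt\lambda)$. The vector $\xi$ is centered, Gaussian and isotropic, with $E|\xi|^2\to1/3$ as $m\to\infty$.

The exact density thus has $m$ parameters. Given $s$, it is a mixture of $\mathcal N(\xi,I)$ and $\mathcal N(-\xi,I)$. Note also that $|f_s(z)|\le|z|$ for real $z$.

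**Lemma 3** *Let $|s|\le1$, $\frac14\le\rho\le1$, $F(z)=f_s(\rho z)$ and $Z\sim\mathcal N(0,1)$. If $k$ exceeds an absolute constant, every real polynomial $P$ of degree at most $k$ satisfies*
$$E|F(Z)-P(Z)|\ge e^{-26\sqrt k}.$$

**Proof:** Call the left side $\delta$ and assume $\delta\le1$. Gaussian hypercontractivity [16] states that $\|P\|_4\le3^{k/2}\|P\|_2$. With Hölder's inequality this gives $\|P\|_2\le3^k\|P\|_1\le2\cdot3^k$. Put $t=4\sqrt k$.

We have $F'(z)=\rho\tanh(\rho z+b_0)$ with $|b_0|\le1$. Shift the integral $EF'(Z)e^{itZ}$ to the line $\operatorname{Im}z=\pi/\rho$, where $|F'|\le1$. One pole is crossed, at $z_0=(i\pi/2-b_0)/\rho$, and $F'$ has residue $1$ there. Hence
$$EF'(Z)e^{itZ}=2\pi i\,\varphi(z_0)e^{itz_0}+O(e^{-\pi t/\rho}),$$
which has modulus at least $ce^{-2\pi t}$ for large $t$.

The squared moduli of the Hermite coefficients of $e^{itz}$ are $e^{-t^2}t^{2j}/j!$. Their sum over $j\le k$ is at most $e^{-16k}(16e)^k\le e^{-12k}$. Since $\|P'\|_2\le\sqrt k\|P\|_2$, we get $|EP'(Z)e^{itZ}|\le e^{-4k}$.

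Finally, integrate by parts and split the expectation at $|Z|=t$:
$$|E(F-P)'(Z)e^{itZ}|=|E(F-P)(Z)(Z-it)e^{itZ}|\le2t\delta+C3^k\sqrt t\,e^{-t^2/4}.$$
Together these estimates give $ce^{-8\pi\sqrt k}\le8\sqrt k\,\delta+e^{-2k}$. The claim follows because $8\pi<26$. ◇

Passing from polynomial inapproximability to a dimension bound through a dual function follows Sherstov [17]. Rotations of a Gaussian dual function are used in [18], and related bounds for random features in square loss appear in [19]. Relative entropy controls the logarithm only in $L^1$, so an additional truncation is needed here.

**Theorem 3** *There are absolute constants $c,C,L_0>0$ with the following property. Consider the signal (2) and the sensor (8), with $L\ge L_0$ and $m\ge2L^2$. The least $p$ for which some exponential family contains an approximation of $\pi_{2^-}$ with $e_{KL}\le e^{-L}$ satisfies*
$$(m/L^2)^{cL^2}\le p\le(m/L^2)^{CL^2}.$$

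**Proof:** Write $\pi=\pi_{2^-}$ and $\xi=\rho\omega$. The direction $\omega$ is uniform on the unit sphere and independent of $\rho=|\xi|$.

*Lower bound.* Since $\pi\log_+(q/\pi)\le(q-\pi)_+$,
$$E\int\pi\,|\log(\pi/q)|\le e_{KL}+e_1\le3e^{-L/2}.$$
For large $m$, $P(\frac14\le\rho\le1)\ge\frac12$. For such $\rho$ and $|s|\le1$, (9) gives $\pi\ge c\gamma$. By averaging, we can fix $s$ and $\rho$ in these ranges so that, conditionally on $\rho$,
$$E\|F_\omega-G\|_1\le Ce^{-L/2}.$$
Here $F_\omega(x)=f_s(\rho\,\omega\cdot x)$ and $G=\log(q/\gamma)(s,\cdot)+\rho^2/2$. Norms and inner products refer to the standard Gaussian measure on $\mathbb R^m$. Almost surely $G$ lies in a fixed subspace $V$ of $L^1$, of dimension $r\le p+2$.

Put $l=\lfloor L^2/7200\rfloor$, $k=2l-1$ and $\delta=e^{-26\sqrt k}\ge e^{-13L/30}$. For large $L$, the event $\Omega_0=\{\|F_\omega-G\|_1\le\delta/4\}$ has probability at least $1/2$. On it, $\|G\|_1\le2$.

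By Lemma 3 and the Hahn–Banach theorem, there is a scalar function $|w|\le1$, orthogonal under the Gaussian measure to all polynomials of degree at most $k$, with $Ew(Z)f_s(\rho Z)\ge\delta$. Put $w_\omega(x)=w(\omega\cdot x)$. In terms of the Hermite coefficients of $w$,
$$|\langle w_\omega,w_{\omega'}\rangle|=\Big|\sum_{j\ge2l}\hat w_j^2(\omega\cdot\omega')^j\Big|\le(\omega\cdot\omega')^{2l}.$$
The average of the right side over $\omega'$ is $\prod_{i=0}^{l-1}\frac{2i+1}{m+2i}\le(L^2/m)^l$. Schur's test, applied to this Gram kernel, gives
$$E\langle w_\omega,g\rangle^2\le(L^2/m)^l\|g\|_2^2\qquad\text{for every fixed }g\in L^2. \tag{10}$$

By Auerbach's lemma, $V$ has a basis $g_1,\dots,g_r$ with $\|g_i\|_1=1$ in which every coefficient of $G$ is at most $\|G\|_1$ in modulus. Let $A=\{\sum_i|g_i|\le16r/\delta^2\}$. Its complement has measure at most $\delta^2/16$. Therefore
$$\|1_{A^c}F_\omega\|_1\le\delta/4,\qquad\|1_Ag_i\|_2\le4\sqrt r/\delta .$$
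On $\Omega_0$ it follows that $\langle w_\omega,1_AG\rangle\ge\delta/2$. By (10),
$$\frac\delta4\le2\sum_{i=1}^rE|\langle w_\omega,1_Ag_i\rangle|\le\frac{8r^{3/2}}\delta\Big(\frac{L^2}m\Big)^{l/2}.$$
Thus $(p+2)^{3/2}\ge e^{-L}(m/L^2)^{l/2}/32$. Since $m/L^2\ge2$ and $l$ has order $L^2$, the lower bound follows.

*Upper bound.* Choose an even $J$ with $20L\le\sqrt J\le21L$, and put $H=8\sqrt J$. On $|\operatorname{Im}z|\le1$, the function $f_s$ is analytic and satisfies $|f_s(z)|\le|\operatorname{Re}z|+2$, for every $s$.

If a function is analytic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho>1$, its Chebyshev truncation of degree $J$ has uniform error at most $2M\varrho^{-J}/(\varrho-1)$ [20, Theorem 8.2]. Apply this on $[-H,H]$ with $\varrho=1+1/H$. We obtain polynomials $P_s$, continuous in $s$, with error at most
$$\delta'=2H(H+3)e^{-\sqrt J/16}\le CL^2e^{-5L/4}.$$
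Outside the interval, Chebyshev's growth inequality gives $|P_s(z)|\le2H(2z/H)^J$. Hence, on the whole line,
$$|P_s(z)-f_s(z)|\le R(z):=\delta'+3H(2z/H)^J .$$

For $\rho\le1$, take $q$ proportional to $\gamma\exp((P_s-R)(\xi\cdot x))$. Since $0\le f_s-(P_s-R)\le2R$, this function is integrable, and
$$\int\pi\log(\pi/q)\le2\int\pi\,R(\xi\cdot x).$$
Under $\pi$, the variable $\xi\cdot x$ is distributed as $\pm\rho^2+\rho Z$. Its $L^J$ norm is at most $1+\sqrt J\le H/4$. The relative entropy is therefore at most $2\delta'+6H2^{-J}\le e^{-L}/2$.

For $\rho>1$, take $q=\gamma$, which has relative entropy at most $2\rho^2$. By the chi-square tail bound, this case contributes at most $Ce^{-cm}\le e^{-L}/2$.

The statistics are $\log\gamma$ and the functions $a_j(s)x^\alpha$ with $|\alpha|=j\le J$, where $a_j(s)$ is the coefficient of $z^j$ in $P_s-R$. Their number is $1+\binom{m+J}J\le(m/L^2)^{CL^2}$. ◇

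For a fixed small ε and large $m$, the required number of statistics is $m^{\Theta(\log^2(1/\epsilon))}$. At $\epsilon=e^{-\sqrt{m/2}}$ it is exponential in $m$.

## 6 Concluding Remarks

The approximation term in [1] cannot be reduced arbitrarily by a good choice of statistics. In a fixed dimension $n$, under (B1) and for bounded test functions, its worst case size with $p$ statistics is $\exp(-\Theta(p^{1/(2n)}))$. In relative entropy and growing dimension, one hidden sign already rules out families of polynomial size.

Our upper bounds show that good approximations exist. They do not show that a recursive algorithm finds them. Our lower bounds cover every algorithm whose output lies in an exponential family fixed before the data are seen. They do not cover mixtures, or statistics chosen from the measurements, and (9) shows that either device can remove the obstruction in the second example. By Fact 1, Theorem 3 has no analogue for $e_w$. Whether it has one for $e_1$ remains open.
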